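# DISCARDING ONE CUT CAN DESTROY THE CONVERGENCE OF HYBRID PROJECTION METHODS IN UNIFORMLY SMOOTH KADEC–KLEE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the methods lying between the two-half-space hybrid method and the shrinking projection method are considered. At each step they use the current Haugazeau half-space and a selection of the cuts generated so far. The selection is prescribed in advance, and discarded cuts do not return. We construct a uniformly smooth and strictly convex space with the Kadec–Klee property in which the shrinking projection method is the only one of these methods that always converges. For each of the others there are a Lipschitz convex function with a minimizer, a starting point and eventually constant resolvent parameters such that the iterates converge weakly to a point which is not a minimizer. For the two-half-space method the parameters can be taken constant. As an application of the construction, the proximal algorithm of Kamimura and Takahashi is shown to fail in spaces of the same class arbitrarily close to $\ell_2$.

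**Keywords.** Shrinking projection method; Hybrid method; Kadec–Klee property; Equilibrium problem; Maximal monotone operator.

## 1. Introduction

Let $E$ be a reflexive, smooth and strictly convex real Banach space, so that the normalized duality mapping $J:E\to E^*$ is a bijection. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The generalized projection $\Pi_Kx$ onto a nonempty closed convex set $K$ is the minimizer of $\phi(\cdot,x)$ on $K$ [1]. A mapping $T:E\to E$ with fixed point set $F(T)\neq\emptyset$ is hemi-relatively nonexpansive if $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in E$. It is relatively nonexpansive if, in addition, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z\in F(T)$.

Minimizing a continuous convex function $\varphi:E\to\mathbb R$ is a special case of each of the following problems:

- the mixed variational inequality of Browder type, with zero operator;
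- the mixed equilibrium problem, with zero bifunction;
- the equilibrium problem, with $f(x,y)=\varphi(y)-\varphi(x)$;
- the inclusion $0\in Bx$ for a maximal monotone operator, with $B=\partial\varphi$.

In all four cases the resolvent is $J_r=(J+rB)^{-1}J$. A counterexample for convex minimization therefore applies to all these problems, and to systems of them.

Given a starting point $x_0$, define
$$C(x,u)=\{z:\phi(z,u)\le\phi(z,x)\},\qquad Q(x)=\{z:\langle z-x,Jx_0-Jx\rangle\le0\}.$$
For sequences $\{x_n\}$ and $\{u_n\}$ we write $C_n=C(x_n,u_n)$ and $Q_n=Q(x_n)$, and we call $C_n$ the $n$-th *cut*. The half-space $Q_n$, which goes back to Haugazeau [8], serves as a summary of the earlier cuts. The following are special cases of theorems of Matsushita and Takahashi [13] and of Takahashi and Zembayashi [19].

**Theorem MT.** *Let $E$ be uniformly convex and uniformly smooth, and let $T:E\to E$ be relatively nonexpansive. If $u_n=Tx_n$ and $x_{n+1}=\Pi_{C_n\cap Q_n}x_0$, then $x_n\to\Pi_{F(T)}x_0$.*

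**Theorem TZ.** *Let $E$ be uniformly convex and uniformly smooth, let $\varphi$ have a nonempty set $Z$ of minimizers, and let $\inf r_n>0$. If $u_n=J_{r_n}x_n$ and $x_{n+1}=\Pi_{C_n\cap Q_n}x_0$, then $x_n\to\Pi_Zx_0$.*

The shrinking projection method of Takahashi, Takeuchi and Kubota [18] keeps all the cuts. Kimura and Takahashi [11] showed that it does not need uniform convexity. Wang and Zhang [20] applied it to countable systems of mixed variational inequalities, mixed equilibrium problems and fixed point problems. For a single minimization problem their theorem reads as follows.

**Theorem WZ.** *Let $E$ be uniformly smooth and strictly convex with the Kadec–Klee property, and let $\varphi$, $Z$, $r_n$ and $u_n$ be as in Theorem TZ. If $x_{n+1}=\Pi_{C_0\cap\dots\cap C_n}x_0$, then $x_n\to\Pi_Zx_0$.*

Wang and Zhang present their result as an improvement of Theorems MT and TZ, since the class of spaces is larger. However, the algorithm has changed as well. This suggests a question: *is the change necessary, and how many of the cuts have to be kept in these spaces?*

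**Definition 1.1.** A *memory rule* is a sequence of sets $I_n$ with $I_0=\{0\}$ and $n\in I_n\subset I_{n-1}\cup\{n\}$ for $n\ge1$. It is *complete* if $I_n=\{0,\dots,n\}$ for all $n$. The associated method is
$$u_n=J_{r_n}x_n,\qquad x_{n+1}=\Pi_{Q_n\cap\bigcap_{i\in I_n}C_i}\,x_0 .\tag{1.1}$$

The rule $I_n=\{n\}$ gives the method of Theorem TZ. For the complete rule $Q_n$ is redundant, and (1.1) is the method of Theorem WZ.

In a uniformly convex and uniformly smooth space every rule gives strong convergence. We prove that in the spaces of Theorem WZ only the complete rule always does, and that one space defeats all the other rules (Theorem 3.1 and Corollary 3.3). In particular, Theorems MT and TZ are false in this class of spaces. Section 4 treats the algorithm of Kamimura and Takahashi [10].

The general convergence theorems for methods which aggregate old cuts, due to Combettes [5] and to Bauschke and Combettes [3], assume a form of uniform convexity. We know of no earlier example showing that strict convexity and the Kadec–Klee property cannot replace it.

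Our unit ball has almost flat vertical segments above a weakly null curve. Along these segments the vertical coordinate absorbs the constraint $Q_n$, and (1.1) behaves like a relaxed proximal point algorithm in Hilbert space. Such algorithms need not converge strongly; see Güler [7], and also Baillon [2] and Hundal [9].

## 2. Preliminaries

The Kadec–Klee property means that $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. We use the following standard facts.

**(P1)** [1] A point $\bar x\in K$ equals $\Pi_Kx$ if and only if $\langle z-\bar x,Jx-J\bar x\rangle\le0$ for all $z\in K$. In that case $\phi(z,\bar x)+\phi(\bar x,x)\le\phi(z,x)$ for $z\in K$.

In particular, suppose that $\bar x$ lies on the boundaries of finitely many half-spaces and that $Jx-J\bar x$ is a nonnegative combination of their outer normals. Then $\bar x=\Pi_Kx$ for every closed convex subset $K$ of their intersection which contains $\bar x$.

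**(P2)** [14, Chapter 5] A space is uniformly smooth if and only if its dual is uniformly convex, and then $J$ is uniformly continuous on bounded sets. A reflexive space is strictly convex with the Kadec–Klee property if and only if the dual norm is Fréchet differentiable away from $0$. The duality mapping of the dual is then continuous.

**(P3)** If $E$ is uniformly smooth and strictly convex, and $\{y_n\}$, $\{z_n\}$ are bounded with $\phi(y_n,z_n)\to0$, then $Jy_n-Jz_n\to0$. This is [10, Proposition 2], applied in $E^*$.

**(P4)** [15, Theorem 24.5] Let finite convex functions $f_i$ on $\mathbb R^2$ converge pointwise to a finite function $f$, and let $z_i\to z$. If $f$ is differentiable at $z$, then any subgradients of $f_i$ at $z_i$ converge to $\nabla f(z)$.

For $x\ne u$ and $w=Jx-Ju$, the sets
$$C(x,u)=\{z:2\langle z,w\rangle\le\|x\|^2-\|u\|^2\},\qquad H(x,u)=\{z:\langle z-u,w\rangle\le0\}\tag{2.1}$$
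are half-spaces with outer normal $w$, and $H(x,u)\subset C(x,u)$. The second is used in Section 4. To treat both at once, we let $m\in\{1,2\}$ and put $K_1=H$ and $K_2=C$.

We now define the spaces. Let $V$ be a separable infinite-dimensional Hilbert space. We write $|\cdot|$ for the Hilbert norms of $V$ and $V\times\mathbb R$. Let $\sigma>0$, and let $D$ be a bounded, injective, self-adjoint operator on $V$. For $(\eta,\tau)\in V\times\mathbb R$ put
$$P=\sqrt{|\eta|^2+\sigma^2\tau^2},\qquad S=\sqrt{|D\eta|^2+\tau^2},\qquad \|(\eta,\tau)\|_*=P+S .$$
Let $E(\sigma,D)$ be $V\times\mathbb R$ with the norm whose dual, under the usual pairing, is $\|\cdot\|_*$. Adding a weaker Hilbertian norm to a dual norm is a classical renorming device; see Klee [12].

**Lemma 2.1.** *The space $E(\sigma,D)$ is isomorphic to $\ell_2$, uniformly smooth and strictly convex, and it has the Kadec–Klee property. The mapping $X=J^{-1}$ is given away from $0$ by*
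$$X(\eta,\tau)=(P+S)\Big(\frac{\eta}{P}+\frac{D^2\eta}{S},\ \frac{\sigma^2\tau}{P}+\frac{\tau}{S}\Big).\tag{2.2}$$

**Proof.** Since $D$ is injective, $P+S$ is Fréchet differentiable away from $0$, and (2.2) is the gradient of $\frac12(P+S)^2$.

Suppose that $\|j_n\|_*=\|j_n'\|_*=1$ and $\|j_n+j_n'\|_*\to2$. Then $P(j_n)+P(j_n')-P(j_n+j_n')\to0$. As $P$ is an equivalent Hilbertian norm, $j_n/P(j_n)-j_n'/P(j_n')\to0$. Comparing the $\|\cdot\|_*$-norms of these two vectors gives $P(j_n)-P(j_n')\to0$, so $j_n-j_n'\to0$. Thus $\|\cdot\|_*$ is uniformly convex, and (P2) applies. □

In these spaces we always start from
$$x_0=X(0,1)=(0,(1+\sigma)^2).$$
Until further notice, $V=L^2(\mathbb R)$ and $D$ is multiplication by a bounded positive function $d$. Fix an even function $g\in C_c^\infty(\mathbb R)$, nonincreasing on $[0,\infty)$, with $|g|=1$. For $z\in V\times\mathbb R$, let $t(z)$ be its last coordinate and let $\xi(z)=\langle z,(g,0)\rangle$.

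The next lemma gives a Hilbert space orbit of Güler's type, with the strict inequalities and escaping supports that we need. A slowly shrinking translated bump is also used by Bauschke and Tung [4]. The idea of traversing a self-contracted curve slowly enough to fit a convex function to it appears in [6].

**Lemma 2.2.** *Let $m\in\{1,2\}$ and $0<\varepsilon<1/2$. There are nonnegative compactly supported functions $\eta_n\in V$ and positive numbers $\psi_n\to0$ with the following properties, where*
$$\omega_n=m(\eta_n-\eta_{n+1}),\qquad v_n=\eta_n-\omega_n,\qquad \eta_\infty=v_\infty=0,\qquad \psi_\infty=0 .$$

(a) *$\eta_0=g$ and $\min\operatorname{supp}\eta_n\to\infty$. The norms $|\eta_n|$ decrease strictly and exceed $1-\varepsilon$. Moreover, $\sum|\omega_n|^2\le\varepsilon^2$ and $\psi_n\le\varepsilon$.*

(b) *$\psi_n+\langle v_l-v_n,\omega_n\rangle<\psi_l$ for $n<\infty$ and $0\le l\le\infty$, $l\ne n$.*

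(c) *$\langle\eta_l-\eta_{n+1},\omega_n\rangle<0$ for $n+1<l\le\infty$.*

**Proof.** Implied constants in this proof depend only on $g$. Put $g_s=g(\cdot-s)$ and $\Gamma(s)=\langle g,g_s\rangle$. Since $g$ is a superposition of indicators of centred intervals, $\Gamma$ is nonincreasing on $[0,\infty)$. Also $0\le\Gamma(s)<1$ for $s>0$. Let
$$R(s)=1-\varepsilon+\varepsilon e^{-s},\qquad \gamma(s)=R(s)g_s\qquad(s\ge0).$$
For $h>0$,
$$\begin{aligned}\langle\gamma(s+h)-\gamma(s),\gamma'(s)\rangle&=R'(s)\big(R(s+h)\Gamma(h)-R(s)\big)-R(s)R(s+h)\Gamma'(h)\\&\ge\tfrac12\varepsilon e^{-s}(1-\Gamma(h)).\end{aligned}\tag{2.3}$$
The speed $|\gamma'|$ is bounded above and away from $0$, and $\gamma''$ is bounded. Hence the unit tangent $U=\gamma'/|\gamma'|$ is Lipschitz, and there is $\Lambda\ge4$ such that $h/\Lambda\le|\gamma(s+h)-\gamma(s)|\le\Lambda h$ for $0\le h\le1/\Lambda$.

Let $L\ge\Lambda$ be large, and put $s_0=0$ and $\delta_0=L^{-2}$. Let $s_{n+1}$ be the first $s>s_n$ with $|\gamma(s)-\gamma(s_n)|=\delta_n$, and set
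$$y_n=Le^{s_n}\delta_n,\qquad \delta_{n+1}=(1-y_n)\delta_n .$$
By induction, $\delta_n/\Lambda\le s_{n+1}-s_n\le\Lambda\delta_n$ and $y_{n+1}\le y_ne^{-y_n+\Lambda\delta_n}\le y_n\le1/L$. Since $\delta_n-\delta_{n+1}=Le^{s_n}\delta_n^2$, we obtain
$$\delta_n\le L^{-2}e^{-s_n},\qquad \sum_{i\ge n}\delta_i^2\le L^{-1}e^{-s_n}\delta_n .\tag{2.4}$$
If $\{s_n\}$ were bounded, then $\sum\delta_n$ and $\sum y_n$ would converge. But then $\delta_n=\delta_0\prod_{i<n}(1-y_i)$ would have a positive limit, a contradiction. So $s_n\to\infty$.

Define
$$\eta_n=\gamma(s_n),\qquad c_n=\frac{\eta_{n+1}-\eta_n}{\delta_n},\qquad \Delta_n=v_{n+1}-v_n,\qquad \bar\delta_n=\frac{\delta_n+\delta_{n+1}}2,$$
and $\psi_n=m\sum_{i\ge n}|\Delta_i|\bar\delta_i$. Thus $|c_n|=1$, $\omega_n=-m\delta_nc_n$ and $c_n=U(s_n)+O(\delta_n)$.

For $n\le i$ let $\ell_{n,i}=\delta_n+\dots+\delta_i$. Both $c_i$ and $c_{i+1}$ equal $c_n+O(\ell_{n,i})$. Therefore
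$$\Delta_i=\big(m\delta_{i+1}-(m-1)\delta_i\big)c_n+O(\delta_i\ell_{n,i}),$$
where the coefficient of $c_n$ is at least $\delta_i/2$. For small $\ell_{n,i}$ it follows that $\Delta_i\ne0$ and $\langle\Delta_i,c_n\rangle\ge|\Delta_i|(1-O(\ell_{n,i}^2))$. On the other hand, $y_j\ge\delta_j$ gives $\bar\delta_i\le\delta_ne^{-\ell_{n,i}/2}$. So there is $\ell_*>0$, depending only on $g$, such that
$$\delta_n\langle\Delta_i,c_n\rangle>|\Delta_i|\bar\delta_i>0\quad\text{and}\quad\langle c_i,c_n\rangle>0\qquad\text{whenever }\ell_{n,i}\le\ell_* .\tag{2.5}$$
Take $L$ so large that $\delta_0\le\ell_*$. Since $|\Delta_i|\le3\delta_i$, (2.4) gives $0<\psi_n\le6L^{-1}e^{-s_n}\delta_n$, and (a) holds for large $L$.

For $l<n$, (b) follows from the Cauchy–Schwarz inequality, because $\bar\delta_i>\delta_n$ for $i<n$. For $l>n$ with $\ell_{n,l-1}\le\ell_*$, both (b) and (c) follow by summing (2.5) over $i$.

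Finally, let $\ell_{n,l-1}>\ell_*$. Then $s_l-s_n\ge\ell_*/\Lambda$, and (2.3) gives
$$\langle\eta_l-\eta_n,U(s_n)\rangle\ge c_*\varepsilon e^{-s_n},$$
with $c_*>0$ depending only on $g$. The numbers $\langle v_l-v_n,c_n\rangle$ and $\langle\eta_l-\eta_{n+1},c_n\rangle$ differ from the left side by $O(\delta_n)$. By (2.4), for large $L$ the left sides of (b) and (c) are at most $-\frac12c_*\varepsilon e^{-s_n}\delta_n$. This bound does not depend on $l$, so it also covers $l=\infty$. □

The next lemma reproduces one step of such an orbit in $E(\sigma,D)$. By (2.2), $|t(X(\eta,\tau))|\ge|\eta||\tau|/S$. Hence, for $\eta\neq0$ and $0<\beta<1$,
$$|t(X(\eta,\tau))|\le\beta|\eta|\ \Longrightarrow\ |\tau|/S\le\beta\ \Longrightarrow\ |\tau|\le(1-\beta^2)^{-1/2}|D\eta| .\tag{2.6}$$

**Lemma 2.3.** *Let $m\in\{1,2\}$, $\beta\in(0,1)$ and $\sigma,\delta,\varepsilon>0$. There is $d_*>0$ with the following property. Let $\eta,\eta'\in V$ have norms in $[1/4,1]$, let $\delta\le|\eta'-\eta|\le1/20$, and let $d\le d_*$ on their supports. Let $x=X(\eta,\tau)$, let $\zeta\in V$ with $|\zeta|\le2$, and put*
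$$t^+=t(x)+\langle\eta'-\eta,\zeta\rangle,\qquad v=\eta+m(\eta'-\eta).$$
*If $|t(x)|\le\beta|\eta|$ and $|t^+|\le\beta|\eta'|$, then there are $x'=X(\eta',\tau')$ and $u\ne x$ such that, with $w=Jx-Ju$:*

(a) *$\langle x'-x,(-\zeta,1)\rangle=0$, and $x'$ lies on the boundary of $K_m(x,u)$;*

(b) *$Jx_0-Jx'$ is a combination of $Jx_0-Jx$ and $w$ with positive coefficients;*

(c) *$|\tau'|$, $|x'-(\eta',t^+)|$, $|u-(v,-|v|)|$ and $|w-(\eta-v,0)|$ are at most $\varepsilon$.*

**Proof.** Implied constants depend only on $\sigma,\beta,\delta$. If $d\le d_*$ on the support of $\tilde\eta$, then $|D^2\tilde\eta|\le d_*|D\tilde\eta|$. So for $1/10\le|\tilde\eta|\le2$ and $|\tilde\tau|\le1$, formula (2.2) gives
$$X(\tilde\eta,\tilde\tau)=\Big(\tilde\eta,\ \frac{|\tilde\eta|\,\tilde\tau}{S(\tilde\eta,\tilde\tau)}\Big)+O(d_*+|\tilde\tau|),\qquad \|(\tilde\eta,\tilde\tau)\|_*=|\tilde\eta|+O(d_*+|\tilde\tau|).\tag{2.7}$$
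By (2.6), $\tau=O(d_*)$.

Since $D\eta'\ne0$, the ratio $\tau'/S(\eta',\tau')$ runs continuously through $[-\frac{1+\beta}2,\frac{1+\beta}2]$ as $\tau'$ runs through an interval on which $\tau'=O(d_*)$. On this interval,
$$\langle X(\eta',\tau')-x,(-\zeta,1)\rangle=\frac{|\eta'|\,\tau'}{S(\eta',\tau')}-t^++O(d_*).$$
For small $d_*$ this function changes sign. Choose $\tau'$ to be one of its zeros. Then $x'=(\eta',t^+)+O(d_*)$.

For $|\lambda-m|\le1/2$ put
$$w_\lambda=\lambda(Jx-Jx')+\sqrt{d_*}\,(Jx_0-Jx),\qquad u_\lambda=X(Jx-w_\lambda),\qquad v_\lambda=\eta+\lambda(\eta'-\eta).$$
Note that $1/8\le|v_\lambda|\le9/8$. The last coordinate of $Jx-w_\lambda$ is $-\sqrt{d_*}+O(d_*)$, while $D$ applied to its first component has norm $O(d_*)$. Hence (2.7) gives, up to errors $O(\sqrt{d_*})$,
$$u_\lambda=(v_\lambda,-|v_\lambda|),\qquad \|u_\lambda\|=|v_\lambda|,\qquad w_\lambda=(\eta-v_\lambda,0).$$
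Consequently,
$$\langle x'-u_\lambda,w_\lambda\rangle=\lambda(\lambda-1)|\eta'-\eta|^2+O(\sqrt{d_*}),$$
$$2\langle x',w_\lambda\rangle-\|x\|^2+\|u_\lambda\|^2=\lambda(\lambda-2)|\eta'-\eta|^2+O(\sqrt{d_*}).$$
By continuity, for some $\lambda=m+O(\sqrt{d_*})$ the point $x'$ lies on the boundary of $K_m(x,u_\lambda)$. With $u=u_\lambda$, assertions (a) and (c) hold for small $d_*$. So does (b), because
$$Jx_0-Jx'=\big(1-\sqrt{d_*}/\lambda\big)(Jx_0-Jx)+w_\lambda/\lambda .\qquad\square$$

**Lemma 2.4.** *Let $m\in\{1,2\}$, $\beta\in(0,1)$ and $\sigma,\varepsilon>0$. There are $\mu>0$ and a bounded, positive, nonincreasing function $\bar d$ on $\mathbb R$ with the following property. Let $0<d\le\bar d$, $\rho\in[1/2,1]$ and $\bar x_0=X(\rho g,\tau_0)$, where $|t(\bar x_0)|\le\beta\rho$. Then there are bounded sequences $\{\bar x_n\}$, $\{\bar u_n\}$ and a Lipschitz convex function $\Psi$ such that:*

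(a) *$\bar x_{n+1}$ is the generalized projection of $x_0$ onto $Q(\bar x_n)\cap K_m(\bar x_n,\bar u_n)$, and $\bar x_l\in K_m(\bar x_n,\bar u_n)$ for all $l>n$;*

(b) *$0\le\Psi(z)\le\varepsilon(1+|z|)$, $J\bar x_n-J\bar u_n\in\partial\Psi(\bar u_n)$ and $\Psi(\bar u_n)\to0$;*

(c) *$t(\bar x_n)$ decreases to a limit $t_\infty\ge t(\bar x_0)-\varepsilon$, and $|t(\bar u_n)+\rho|\le\varepsilon$;*

(d) *$\xi(\bar x_{n+1})$ and $\xi(\bar u_n)$ belong to $[-\varepsilon,\rho-\mu]$ for all $n\ge0$;*

(e) *$\bar x_n\rightharpoonup(0,t_\infty)$, and no subsequence converges in norm.*

**Proof.** Put $\beta'=(1+\beta)/2$. Take $0<\varepsilon'\le\min\{\varepsilon/5,1/20\}$ such that
$$\beta\rho+5\varepsilon'\le\beta'\rho(1-\varepsilon')\qquad(1/2\le\rho\le1),\tag{2.8}$$
and apply Lemma 2.2 with $\varepsilon'$. The numbers
$$p_n=\langle\eta_n-\eta_{n+1},\eta_n\rangle=\tfrac12\big(|\eta_n|^2-|\eta_{n+1}|^2+|\eta_n-\eta_{n+1}|^2\big)$$
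are positive, and $\sum p_n\le2\varepsilon'$. Lemma 2.2(b) with $l=\infty$ gives $\langle v_n,\omega_n\rangle>0$, so $|v_n|<|\eta_n|\le1$. The numbers $\langle\eta_{n+1},g\rangle$ and $\langle v_n,g\rangle$ are thus less than $1$, and they vanish for large $n$. Write their maximum as $1-4\mu$.

For fixed $n$, consider the inequalities in Lemma 2.2(b) and (c) in which the smaller of the two indices is $n$. The gaps in these inequalities are positive and have positive limits as the other index tends to infinity. Hence they have a lower bound $\pi_n>0$. Choose a decreasing sequence with
$$0<\varepsilon_n\le\min\{p_n/8,\ \mu,\ \pi_n/100\}.$$
Let $d_n$ be the number given by Lemma 2.3 for $\beta'$, $\delta=|\eta_{n+1}-\eta_n|/2$ and $\varepsilon_n$. Since the supports escape to $+\infty$, there is a positive nonincreasing function $\bar d\le\frac12(1-\beta'^2)^{1/2}$ such that, for every $n$, $\bar d\le d_n$ on the supports of $\eta_n$ and $\eta_{n+1}$.

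We construct $\bar x_n=X(\rho\eta_n,\tau_n)$ and $\bar u_n$ inductively, by applying Lemma 2.3 with
$$\eta=\rho\eta_n,\qquad \eta'=\rho\eta_{n+1},\qquad \zeta=\rho\eta_n/(1-\tau_n).$$
As long as $|t(\bar x_n)|\le\beta'\rho|\eta_n|$, (2.6) gives $|\tau_n|\le1/2$. Then $|\zeta|\le2$ and $t(\bar x_n)-t^+\in[p_n/6,2p_n]$. Thus $t(\bar x_n)$ decreases, and its total decrease is at most $\frac{17}{8}\sum p_n\le5\varepsilon'$. By (2.8), the hypotheses of Lemma 2.3 hold at every step.

The vector $(-\zeta,1)$ is a positive multiple of $Jx_0-J\bar x_n$. So Lemma 2.3(a), (b) and (P1) give the first assertion of (a).

Put $\bar w_n=J\bar x_n-J\bar u_n$. The last coordinates of the points $\bar x_l$ lie in $[-1,1]$. By Lemma 2.3(c), the equalities
$$\langle\bar u_l-\bar u_n,\bar w_n\rangle=\rho^2\langle v_l-v_n,\omega_n\rangle\qquad(l\neq n),$$
$$\langle\bar x_l-\bar x_{n+1},\bar w_n\rangle=\rho^2\langle\eta_l-\eta_{n+1},\omega_n\rangle\qquad(l>n+1)$$
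hold up to errors at most $10\varepsilon_{\min\{n,l\}}<\rho^2\pi_{\min\{n,l\}}$. The second equality completes the proof of (a). The first shows that
$$\Psi(z)=\max\Big\{0,\ \sup_n\big(\rho^2\psi_n+\langle z-\bar u_n,\bar w_n\rangle\big)\Big\}$$
satisfies $\Psi(\bar u_n)=\rho^2\psi_n$, and hence $\bar w_n\in\partial\Psi(\bar u_n)$. Since $|\bar w_n|\le2\varepsilon'$ and $|\bar u_n|\le2$, the function $\Psi$ is Lipschitz and (b) holds. The remaining assertions follow from Lemmas 2.2(a) and 2.3(c), since $\varepsilon_n\to0$. □

## 3. Main results

**Theorem 3.1.** *There is a uniformly smooth and strictly convex Banach space $E$ with the Kadec–Klee property, isomorphic to $\ell_2$, and a point $x_0\in E$ with the following property. For every memory rule which is not complete, there are a Lipschitz convex function $\varphi:E\to\mathbb R$ attaining its minimum and numbers $r_n\in(0,1]$, equal to $1$ for all large $n$, such that the sequence generated by (1.1) with $B=\partial\varphi$*

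(1) *has no norm convergent subsequence;*

(2) *converges weakly to a point which does not minimize $\varphi$.*

*If $I_2=\{2\}$, in particular for the rule $I_n=\{n\}$, one can take $r_n=1$ for all $n$.*

**Proof.** If $I_2=\{2\}$, put $k=0$, $M=2$ and $\kappa=1/10$. Otherwise, let $N$ be the first index with $I_N\ne\{0,\dots,N\}$, choose $k<N$ with $k\notin I_N$, and put $M=\max\{N,k+2\}$ and $\kappa=0$. In both cases $k\notin I_n$ for $n\ge M$. Set
$$q=M-k-2,\qquad \nu=\tfrac12+\kappa,\qquad \chi=\tfrac34+\tfrac\kappa2 .$$

We construct $x_n$, $u_n$ and $w_n=Jx_n-Ju_n$ first, and $\varphi$ afterwards. The symbol $\approx$ denotes equality up to an absolute multiple of $\alpha$. Here $\alpha>0$ is an absolute constant, small enough to preserve the finitely many strict numerical inequalities used below. The proof has six steps.

**Step 1.** *The first $k+2$ iterations.*

We take $d$ equal to a small constant $d^\circ$ on the support of $g$, and we write $(\xi,t)$ for $(\xi g,t)$. By (2.2), $X$ restricts to the duality mapping of this plane with the norm $\|\cdot\|_*$. So $X$ and $J$ map the plane onto itself.

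As $\sigma,d^\circ\to0$, this planar norm tends to $|\eta|+|\tau|$ and its dual tends to $\max\{|\xi|,|t|\}$. By (P4), we have locally uniformly
$$X(\eta,\tau)\to(\eta+|\tau|)(1,\operatorname{sgn}\tau)\quad(\eta>0,\ \tau\ne0),\qquad J(\xi,t)\to(\xi,0)\quad(|t|<\xi).\tag{3.1}$$

Fix $0<\theta\le\alpha$ and put
$$a=(-1,1-2\theta),\qquad z(s)=X(Jx_0-sa),\qquad G(s)=\tfrac12\|Jx_0-sa\|_*^2 .$$
The function $G$ is strictly convex, and $G'(s)=-\langle z(s),a\rangle$. Choose $0<b_0<\dots<b_{k-1}<\bar b$, with $\bar b<1$ small, and let $b_k=1$. Starting from $s_0=0$, define $s_{n+1}\in(s_n,b_n)$, $u_n$ and $x_{n+1}$ for $n\le k$ by
$$G'(s_{n+1})=\frac{G(b_n)-G(s_n)}{b_n-s_n},\qquad u_n=z(b_n),\qquad x_{n+1}=z(s_{n+1}).$$
Then $w_n=(b_n-s_n)a$, and (2.1) gives
$$C_n=\{z:\langle z-x_{n+1},a\rangle\le0\}=Q_{n+1}\qquad(n\le k).$$
These half-spaces decrease with $n$, and $x_{n+1}=\Pi_{C_n}x_0$ by (P1). So the projection formula in (1.1) holds for $n\le k$.

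Next put
$$w_{k+1}=(-\kappa,\tfrac12+2\theta),\qquad u_{k+1}=X(Jx_{k+1}-w_{k+1}).$$
Let $x_{k+2}$ be the point of the plane at which the boundaries of $C_k$ and $C_{k+1}$ meet.

Let $\sigma,d^\circ,\bar b\to0$ with $\theta$ fixed. The following limits are uniform in $k$, since the points involved depend on $k$ only through $s_k\in[0,\bar b]$. We have $G(s)\to\frac12(1+2s\theta)^2$ uniformly on $[0,1]$, and $G'(s)\to2\theta(1+2s\theta)$ for $0<s\le1$. Hence $s_{k+1}\to1/2$. By (3.1),
$$x_{k+1}\to(1+\theta)(1,1),\qquad u_k\to(1+2\theta)(1,1),\qquad u_{k+1}\to(\nu+\theta)(1,-1).$$
Solving the two boundary equations gives
$$x_{k+2}\to(1+\theta)(1,1)-h(1-2\theta,1),\qquad h=1-\chi+O(\theta)>0 .$$
This limit satisfies $0<t<\xi$, so the second part of (3.1) applies to it.

We can therefore fix $\beta<1$ and $\sigma>0$, independently of the rule, such that for all sufficiently small $d^\circ$ and $\bar b$,
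$$\begin{gathered}x_0\approx(0,1),\qquad u_k\approx(1,1),\qquad w_k\approx a\approx(-1,1),\\ u_{k+1}\approx(\nu,-\nu),\qquad x_{k+2}\approx(\chi,\chi),\qquad Jx_{k+2}\approx(\chi,0),\end{gathered}\tag{3.2}$$
and $0<t(x_{k+2})\le\beta\rho_{k+2}$, where $\rho_{k+2}$ is the first coordinate of $Jx_{k+2}$. The number $\bar b$ is chosen last, after $d$, and so small that also $z(s)\approx x_0$ for $0\le s\le\bar b$.

Since
$$Jx_0-Jx_{k+2}\approx(-\chi,1)=\tfrac34(-1,1)+\tfrac12(-\kappa,\tfrac12),$$
the left side is a positive combination of the independent planar vectors $w_k$ and $w_{k+1}$. Thus $x_{k+2}=\Pi_{C_k\cap C_{k+1}}x_0$. As $Q_{k+1}=C_k$, the projection formula holds for $n=k+1$, whether or not $k\in I_{k+1}$.

**Step 2.** *Waiting until the cut $C_k$ is discarded.*

Let $\mu$ and $\bar d$ be given by Lemma 2.4 for $m=2$, $\beta'=(1+\beta)/2$, $\sigma$ and $\varepsilon=\alpha$. We take $d=\min\{\bar d,d^\circ\}$, where $d^\circ\le\bar d$ on the support of $g$.

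If $q=0$, nothing more is needed in this step. Let $q\ge1$, so that $\kappa=0$ and $M=N$. Choose $\delta>0$, depending only on $q$, with
$$2\delta\le\mu,\qquad q\delta\le\min\{\alpha,(1-\beta)/10\}.$$
For $k+2\le n<M$, put $\rho_{n+1}=\rho_n-\delta$. Obtain $x_{n+1}$ and $u_n$ from Lemma 2.3, applied with $m=2$, $\beta'$ and
$$\eta=\rho_ng,\qquad \eta'=\rho_{n+1}g,\qquad \zeta=g/(1-2\theta).$$
All these points lie in the plane; for $u_n$ this follows from Lemma 2.3(b). Up to errors which are $o(1)$ as $d^\circ\to0$, uniformly for fixed $q$, we have
$$x_{n+1}=\Big(\rho_{n+1},\ t(x_n)-\frac{\delta}{1-2\theta}\Big),\qquad u_n=(\rho_n-2\delta)(1,-1),\qquad w_n=(2\delta,0).\tag{3.3}$$
For small $d^\circ$, the numbers $t(x_n)$ therefore decrease and remain in $(0,\beta'\rho_M]$. This justifies each application of the lemma.

Since $(-\zeta,1)$ is parallel to $a$, the point $x_{n+1}$ lies on the boundaries of both $C_k$ and $C_n$. Moreover,
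$$Jx_0-Jx_{n+1}\approx(-\tfrac34,1)=(-1,1)+\tfrac14(1,0),$$
so the left side is a positive combination of $w_k$ and $w_n$. Together with Step 1, this gives
$$x_{n+1}=\Pi_{C_k\cap C_n}x_0\qquad(k+1\le n<M).\tag{3.4}$$

**Step 3.** *The remaining iterations.*

Apply Lemma 2.4 with $\bar x_0=x_M$ and $\rho=\rho_M$. Put $x_{M+n}=\bar x_n$ and $u_{M+n}=\bar u_n$, and let $\Psi$ be the resulting function. For $l\ge k+2$, the numbers $t(x_l)$ decrease, and
$$t(x_l)\approx\chi,\qquad t(u_l)\approx-\chi,\qquad \xi(x_l),\ \xi(u_l)\in[-\alpha,1].\tag{3.5}$$

Let $k+2\le n<M$. By (3.3), Lemma 2.4(d) and $2\delta\le\mu$,
$$\xi(x_l)\le\xi(x_{n+1})-\delta+o(1)\quad(l>n+1),\qquad \xi(u_l)\le\xi(u_n)-\delta+o(1)\quad(l>n),$$
uniformly in $l$. Since $w_n=(2\delta,0)+o(1)$ is planar, we can now fix $d^\circ$, depending only on $q$, such that
$$\langle x_l-x_{n+1},w_n\rangle\le-\delta^2\quad(l>n+1),\qquad \langle u_l-u_n,w_n\rangle\le-\delta^2\quad(l>n).\tag{3.6}$$

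**Step 4.** *The projection formula in (1.1) holds for every $n$.*

If $\kappa=1/10$, then $I_n\subset\{2,\dots,n\}$ for $n\ge2$, and Step 1 and Lemma 2.4(a) suffice.

Let $\kappa=0$. We claim that $x_l\in C_n$ whenever $l>n$ and $n\ne k$.

- Let $n<k$. For $l\le M$ we have $x_l\in C_{\min\{l-1,k\}}\subset C_n$. For $l>M$, (3.5) gives $\langle x_l,a\rangle\le\frac34+O(\alpha)$, whereas $\langle x_{n+1},a\rangle\approx1$.
- For $n=k+1$ the cut is $\{z:t(z)\le t(x_{k+2})\}$, and $t(x_l)$ decreases.
- For $k+2\le n<M$, use (3.4) and (3.6).
- For $n\ge M$, use Lemma 2.4(a).

This proves the claim. For $k+2\le n<M$, the point $x_{n+1}$ thus belongs to all of $C_0,\dots,C_n$. It also belongs to $Q_n$, because $C_k\cap C_{n-1}\subset Q_n$ by (3.4). Since $k,n\in I_n$, (3.4) gives the projection formula.

For $n\ge M$ we have $k\notin I_n$. Hence $x_{n+1}=\Pi_{Q_n\cap C_n}x_0$ lies in every retained cut, and the formula holds again.

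**Step 5.** *Construction of $\varphi$ and $r_n$.*

By (3.2) and (3.5), for $l\ge k+2$,
$$\begin{gathered}\langle u_{k+1}-u_k,w_k\rangle\approx-2\nu,\qquad \langle u_l-u_k,w_k\rangle\le-\chi+O(\alpha),\\ \langle u_l-u_{k+1},w_{k+1}\rangle\le\kappa\nu-\tfrac12(\chi-\nu)+O(\alpha).\end{gathered}\tag{3.7}$$
The number $\kappa\nu-\frac12(\chi-\nu)$ equals $-1/8$ for $\kappa=0$ and $-1/25$ for $\kappa=1/10$.

Suppose first that $\kappa=0$. The numbers $\langle u_n,a\rangle=-G'(b_n)$ decrease strictly for $n\le k$. With (3.6) and (3.7), this shows that
$$\sup_{l>n}\langle u_l-u_n,w_n\rangle<0\qquad(n<M).$$
Put $\varphi_M=\Psi$, and $r_n=1$ for $n\ge M$. For $n=M-1,\dots,0$, choose $r_n\in(0,1]$ so small that the affine function
$$h_n(z)=\varphi_{n+1}(u_n)+r_n^{-1}\langle z-u_n,w_n\rangle$$
is negative at every $u_l$ with $l>n$, and put $\varphi_n=\max\{\varphi_{n+1},h_n\}$. This does not change the values at $u_l$ for $l\ge n$. So it preserves the subgradients already obtained and adds the subgradient $w_n/r_n$ at $u_n$. Let $\varphi=\varphi_0$.

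Suppose next that $\kappa=1/10$, so that $\nu=0.6$ and $\chi=0.8$. Put $r_n=1$ for all $n$, and
$$h_0(z)=0.78+\langle z-u_0,w_0\rangle,\qquad h_1(z)=0.01+\langle z-u_1,w_1\rangle,\qquad \varphi=\max\{\Psi,h_0,h_1\}.$$
We have $h_1(u_0)\approx0.77$, $h_0(u_1)\approx-0.42$ and $\Psi(u_0)\approx\Psi(u_1)\approx0$. For $l\ge2$, (3.7) gives $h_0(u_l)\le-0.02+O(\alpha)$ and $h_1(u_l)\le-0.03+O(\alpha)$. So the maximum is attained by $h_0$ at $u_0$, by $h_1$ at $u_1$, and by $\Psi$ at every other $u_l$.

In both cases $\varphi$ is nonnegative, Lipschitz and convex, and $w_n\in r_n\partial\varphi(u_n)$. That is, $u_n=J_{r_n}x_n$ for all $n$. Since $\varphi(u_n)\to0$, the function $\varphi$ vanishes at each weak cluster point of the bounded sequence $\{u_n\}$. Thus it attains its minimum $0$.

**Step 6.** *Failure of convergence, in one space for all rules.*

By Lemma 2.4(e), $\{x_n\}$ has no norm convergent subsequence and converges weakly to a point $x_\infty\approx(0,\chi)$. Since $\langle x_\infty-u_k,w_k\rangle\approx\chi>0$, the subgradient inequality at $u_k$ gives $\varphi(x_\infty)>\varphi(u_k)\ge0$.

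The number $\sigma$ does not depend on the rule, and the operator $D=D_q$ depends on it only through $q$. We may assume that $\|D_q\|\le1$. Let $V$ now be the Hilbert sum of copies $V_q$ of $L^2(\mathbb R)$, $q\ge0$, and put $E=E(\sigma,\bigoplus_qD_q)$.

By (2.2), the duality mapping of $E$ agrees on $V_q\times\mathbb R$ with that of $E(\sigma,D_q)$. Compose $\varphi$ with the coordinate projection onto $V_q\times\mathbb R$. All functionals in the subgradient inequalities and in the characterization (P1) belong to $V_q\times\mathbb R$. So the same sequences satisfy (1.1) in $E$, and Lemma 2.1 completes the proof. □

For comparison, we record when (1.1) does converge. The first two cases below are essentially known [10, 11, 20]. The short proof also identifies the quantity responsible for the failure.

**Proposition 3.2.** *Let $E$ be uniformly smooth and strictly convex with the Kadec–Klee property. Let $B$ be maximal monotone with $Z=B^{-1}0\ne\emptyset$, and let $\inf r_n>0$. The sequence (1.1) converges strongly to $\Pi_Zx_0$ if the rule is complete, or if $E$ is uniformly convex, or if $x_0=0$.*

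**Proof.** By monotonicity $Z\subset H(x_n,u_n)\subset C_n$, and by induction and (P1), $Z\subset Q_n$. Put $p=\Pi_Zx_0$. Since $x_n=\Pi_{Q_n}x_0$,
$$\phi(z,x_n)\le\phi(z,x_0)-\phi(x_n,x_0)\qquad(z\in Q_n).\tag{3.8}$$
Taking $z=x_{n+1}$ and $z=p$, we see that $\phi(x_n,x_0)$ increases to a limit $L\le\phi(p,x_0)$. The sequences $\{x_n\}$ and $\{u_n\}$ are bounded, and $\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)\to0$. By (P3), $Jx_n-Ju_n\to0$.

Maximal monotonicity now shows that all weak cluster points of $\{u_n\}$ lie in $Z$. Since $\|u_n\|-\|x_n\|\to0$, it follows that
$$\phi(p,x_0)\le\liminf_n\phi(u_n,x_0)=L+2\liminf_n\langle x_n-u_n,Jx_0\rangle .$$
Suppose that $\langle x_n-u_n,Jx_0\rangle\to0$. Then $L=\phi(p,x_0)$, so $\phi(p,x_n)\to0$ by (3.8), and $x_n\to p$ by (P3) and (P2).

This condition is trivial if $x_0=0$. If $E$ is uniformly convex, it follows from the uniform continuity of $J^{-1}$ on bounded sets. If the rule is complete, then $x_l\in Q_n$ for all $l\ge n$, so $\{Jx_n\}$ is a Cauchy sequence by (3.8) and (P3). The continuity of $J^{-1}$ then gives $x_n-u_n\to0$. □

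In Theorem 3.1, by contrast, $\langle x_n-u_n,Jx_0\rangle=t(x_n)-t(u_n)\approx2\chi$ for large $n$. The two results together answer the question of the introduction.

**Corollary 3.3.** *For a memory rule, the following are equivalent.*

(1) *The rule is complete.*

(2) *For all $E$, $B$ and $\{r_n\}$ as in Proposition 3.2 and every $x_0$, the sequence (1.1) converges strongly to $\Pi_{B^{-1}0}x_0$.*

(3) *In the space of Theorem 3.1, for every Lipschitz convex function with a minimizer, every $x_0$ and every $\{r_n\}$ with $\inf r_n>0$, some weak cluster point of the sequence (1.1) is a minimizer.*

**Corollary 3.4.** *Theorems MT and TZ become false if uniform convexity is replaced by strict convexity and the Kadec–Klee property.*

**Proof.** Apply Theorem 3.1 with $I_n=\{n\}$ and $r_n=1$. This settles the case of Theorem TZ. For Theorem MT, take $T=J_1$. It is hemi-relatively nonexpansive, since its fixed points minimize $\varphi$ and so lie in every set $C(x,Tx)$. If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then the subgradients $Jz_n-JTz_n\in\partial\varphi(Tz_n)$ tend to $0$ by (P2). Hence $z$ minimizes $\varphi$, and $T$ is relatively nonexpansive. □

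**Remark 3.5.** (1) Theorem 3.1 includes the rules which discard exactly one cut, however late this happens.

(2) The half-space $Q_n$ is essential to the failure. If it is omitted and only finitely many cuts are discarded, then the feasible sets are eventually nested, and the proof of Proposition 3.2 gives convergence.

(3) We make no claim about rules which select cuts adaptively, or which also store old half-spaces $Q_i$, as the scheme of Su, Xu and Zhang [17] does.

## 4. Applications to maximal monotone operators

Kamimura and Takahashi [10] extended the proximal algorithm of Solodov and Svaiter [16] to Banach spaces. It uses the deeper cuts $H_n=H(x_n,u_n)$ of (2.1):
$$u_n=J_{r_n}x_n,\qquad x_{n+1}=\Pi_{H_n\cap Q_n}x_0 .\tag{4.1}$$
They proved that $x_n\to\Pi_{B^{-1}0}x_0$ when $E$ is uniformly convex and uniformly smooth, $B$ is maximal monotone with a zero, and $\liminf r_n>0$. Our construction shows that this algorithm can fail in spaces which are almost Hilbertian.

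**Theorem 4.1.** *For every $\varepsilon>0$ there is a uniformly smooth and strictly convex space $E$ with the Kadec–Klee property, at Banach–Mazur distance at most $1+\varepsilon$ from $\ell_2$, with the following property. For some $x_0\in E$ and some Lipschitz convex function $\varphi$ attaining its minimum, the sequence (4.1) with $B=\partial\varphi$ and $r_n\equiv1$ has no norm convergent subsequence and converges weakly to a point outside $B^{-1}0$. The sequence is unchanged if any of the cuts $H_1,\dots,H_{n-1}$ are also imposed at step $n$.*

**Proof.** We may assume that $\varepsilon\le1/100$. Apply Lemma 2.4 with this $\varepsilon$ and with $m=1$, $\beta=1/2$, $\sigma=1/\varepsilon$. Take $0<d\le\min\{\bar d,\varepsilon\}$, equal to a constant $d^\circ$ on the support of $g$, and let $E=E(\sigma,D)$. Then $S\le\varepsilon P$, which gives the bound on the distance.

Let $x_0=X(0,1)$ and
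$$x_1=u_0=X(g/2,0)=\big((1+d^\circ)^2g/2,\ 0\big),\qquad w_0=Jx_0-Ju_0=(-g/2,1).$$
By (P1), $x_1=\Pi_{H_0}x_0$. Use Lemma 2.4 with $\bar x_0=x_1$ and $\rho=1/2$, and put $x_{n+1}=\bar x_n$ and $u_{n+1}=\bar u_n$. For $l\ge1$,
$$\langle u_l-u_0,w_0\rangle=\tfrac14(1+d^\circ)^2-\tfrac12\xi(u_l)+t(u_l)\le-\tfrac14+3\varepsilon<-\tfrac18 .$$
Also $\Psi(u_0)\le2\varepsilon<1/8$. Hence the function
$$\varphi(z)=\max\big\{\Psi(z),\ \tfrac18+\langle z-u_0,w_0\rangle\big\}$$
satisfies $Jx_n-Ju_n\in\partial\varphi(u_n)$ for every $n$. As before, $\varphi(u_n)\to0$ shows that it attains its minimum $0$.

By Lemma 2.4(a), the sequences satisfy (4.1), with or without the additional cuts. By Lemma 2.4(c) and (e), $\{x_n\}$ has no norm convergent subsequence and converges weakly to $(0,t_\infty)$, where $t_\infty\ge-\varepsilon$. Finally,
$$\varphi(0,t_\infty)\ge\tfrac18+\tfrac14-\varepsilon>0,$$
so this point is not a zero of $\partial\varphi$. □
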